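# Sharp Rank Conditions for Identifiability of the DINA Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

Liu, Culpepper, and Chen (2023) identified the DINA hidden Markov model with $K$ attributes by assuming that the transition matrix has full rank $2^K$ and that the $Q$ matrix contains one identity submatrix (three or more time points) or two (two time points). We determine how far these assumptions can be weakened. We consider time-homogeneous models with known $K$, unknown $Q$, positive initial probabilities, and item parameters $0<g_j<1-s_j<1$. For every $Q$ matrix and every number $T\ge2$ of time points, we find the largest rank of the transition matrix at which identifiability can fail. If $T\ge3$ and $Q$ contains an identity submatrix, any rank above $\frac34 2^K$ guarantees identifiability, and the constant $\frac34$ cannot be lowered for any $T$. If $T=2$, full rank guarantees identifiability exactly when $Q$ contains an identity submatrix and every attribute is required by at least two items. The same condition is necessary and sufficient for generic identifiability, so the shortest such test has $K+1$ items rather than $2K$.

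Key words: cognitive diagnosis model, DINA model, hidden Markov model, identifiability, singular transition matrix.

---

Hidden Markov models (HMMs) describe learning as movement among attribute profiles that are observed only through test items (Chen, Culpepper, Wang, & Douglas, 2018). Two sources of information can separate guessing from mastery in such a model. One is the overlap among items given at the same time, and the other is the dependence between time points. This paper finds how much of the second, measured by the rank of the transition matrix, is needed to make up for a shortage of the first.

The standard identifiability theorems for HMMs assume a nonsingular transition matrix or hold for generic parameters (Alexandrovich, Holzmann, & Leister, 2016; Allman, Matias, & Rhodes, 2009; Bonhomme, Jochmans, & Robin, 2016). Liu, Culpepper, and Chen (2023) brought this theory to cognitive diagnosis. For the deterministic inputs, noisy "and" gate (DINA) model with a nonsingular transition matrix and positive class probabilities, they showed that one identity submatrix in $Q$ suffices for $T\ge3$ and that two suffice for $T=2$. They left necessary conditions as an open problem. Later studies treat time-varying parameters (Liu & Culpepper, 2025) and polytomous attributes with covariates (Wayman, Culpepper, Douglas, & Bowers, 2025).

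For a single time point, Gu and Xu (2019, 2021) found the exact conditions on $Q$. These conditions identify the HMM whatever its transition matrix is, and Ma, Ishida, Cain, and Wallin (2026) impose them at each occasion of a dynamic model. Gu (2023) showed that dependence among attributes can generically compensate for an attribute with only two items. Lin and Xu (2026) dispensed with the identity submatrix when the proportions of indistinguishable profiles are pooled. None of these results determines which ranks of the transition matrix guarantee identifiability when the conditions of Gu and Xu fail.

We answer this question for every $Q$ matrix, under the assumptions stated in Section 1. Theorem 2 gives a formula for the largest rank at which the DINA HMM can be non-identifiable, with examples at that rank and at every lower rank. Theorem 3 deduces necessary and sufficient conditions in the full-rank and generic settings of Liu et al. (2023). We also treat general diagnostic models with one single-attribute item per attribute. For $T\ge3$, more than three quarters of full rank suffices if these items are known, whereas losing one unit of rank can destroy identifiability if they are not.

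Several tools come from earlier work. Our polynomial identities are a form of the $T$-matrix transformation of Xu and Zhang (2016). Proposition 2 adapts the argument of Gu and Xu (2019, 2021), and our examples start from single-occasion perturbations of the kind used in the necessity proofs of these three papers. Gu (2025) used ranks of unfolded probability tables for static models. The new steps are the inequalities that tie a change in one item parameter to a loss of transition rank, and the Markov chains that attain them.

Section 1 defines the models and Section 2 states the results. Section 3 gives examples and Section 4 discusses limitations. All proofs are in the Appendices.

## 1. Models and Applications

### 1.1. Model Setup

Let $n=2^K$ be the number of attribute profiles $a\in\{0,1\}^K$. We write $\mathbf 0$ and $\mathbf 1$ for the extreme profiles and $e_k$ for the $k$th unit vector. A subject's profiles $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_T$ form a Markov chain with initial distribution $\pi$ and time-invariant transition matrix

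$$\omega(a,a')=P(\boldsymbol\alpha_{t+1}=a'\mid\boldsymbol\alpha_t=a).$$

Throughout, $\pi_a>0$ for all $a$. The chain need not be stationary, and $\omega$ may have zero entries.

At each time the subject gives binary responses $Y_t=(Y_{1t},\dots,Y_{Jt})$. Given the trajectory, all responses are independent, and $Y_{jt}=1$ with probability $\theta_{j,\boldsymbol\alpha_t}$. The $2^J\times n$ emission matrix $B$ has entries

$$B_{ya}=\prod_{j=1}^J\theta_{j,a}^{\,y_j}(1-\theta_{j,a})^{1-y_j}.$$

### 1.2. Applications

*1.2.1. General Model.* Here the $\theta_{j,a}\in(0,1)$ are unrestricted. The model is *anchored* at items $1,\dots,K$ if, for each $k\le K$, $\theta_{k,a}$ equals a value $g_k$ when $a_k=0$ and a different value $h_k$ when $a_k=1$. These items are the *anchors*. This is condition (B1) of Liu et al. (2023).

A *$k$-pair* consists of two profiles $a^0$ and $a^1=a^0+e_k$. It is *split* if $\theta_{j,a^0}\ne\theta_{j,a^1}$ for some $j>K$. Let $m_k$ be the number of split $k$-pairs, so that $0\le m_k\le n/2$.

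*1.2.2. DINA Model.* Let $Q$ be a binary $J\times K$ matrix with nonzero rows $q_j$. We identify $q_j$ with the set of attributes that item $j$ requires. Write $h_j=1-s_j$. In the DINA model (Junker & Sijtsma, 2001), $\theta_{j,a}=h_j$ if $a$ has every attribute in $q_j$, and $\theta_{j,a}=g_j$ otherwise. We assume $0<g_j<h_j<1$, as in the Bayesian formulation of Liu et al. (2023). Let $\Omega$ be the set of all such $(\pi,\omega,s,g,Q)$ for given $J$ and $K$.

The matrix $Q$ is *complete* if, after the items are reordered,

$$Q=\begin{pmatrix}I_K\\Q^*\end{pmatrix}.$$

The model is then anchored. Put $C_k=\{j>K:k\in q_j\}$. Then $m_k$ is the number of profiles that master at least one item of $C_k$. In particular, $m_k=0$ exactly when $C_k=\emptyset$, and $m_k=2^{K-|q_j|}$ when $C_k=\{j\}$.

## 2. Identifiability

### 2.1. Identifiable HMMs

**Definition 1.** *(Identifiability)* A parameter in $\Omega$ is identifiable from $T$ time points if every parameter in $\Omega$ with the same distribution of $(Y_1,\dots,Y_T)$ equals it up to a permutation of the attributes. The model with matrix $Q$ is generically identifiable if this holds for Lebesgue-almost every $(\pi,\omega,s,g)$.

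The competing parameter may have any $Q$ matrix, complete or not, and a transition matrix of any rank.

### 2.2. Critical Rank

**Definition 2.** *(Critical Rank)* The critical rank $r_T(Q)$ is the largest value of $\operatorname{rank}(\omega)$ among parameters with matrix $Q$ that are not identifiable from $T$ time points. It is $0$ if there are none.

Thus $\operatorname{rank}(\omega)>r_T(Q)$ is the weakest lower bound on the rank that guarantees identifiability.

### 2.3. Identifiability Conditions

*2.3.1. General Model.* We first suppose that the anchors are known, as they are when the sparsity pattern of the model is fixed.

**Theorem 1.** *(Known Anchors) A general model anchored at items $1,\dots,K$ is identifiable among all general models anchored at those items, up to a permutation of the profiles, if either*

*(a) $T\ge3$ and $\operatorname{rank}(\omega)>3n/4$; or*

*(b) $T\ge2$ and $\operatorname{rank}(\omega)>n-\min_k m_k$.*

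Appendix A contains the proof.

*Remark 1.* For nonsingular $\omega$, part (b) asks only that each attribute affect some item besides its anchor. Condition (B2) of Liu et al. (2023) asks those items to separate every two profiles. The constant in part (a) is optimal, by the examples of Theorem 2 with $Q=I_K$.

If the anchors are not known, full rank cannot be relaxed at all.

**Proposition 1.** *(Unknown Anchors) For every $K$ there are two general models with $K+1$ items, each anchored at some $K$ of them, that have the same response distribution for every $T$ and do not differ by a permutation of the profiles. Their transition matrix is positive and has rank $n-1$.*

The construction is in Appendix D.

*2.3.2. DINA Model.* For a complete $Q$, call attribute $k$ *weak* if it is of one of the following types.

- **Type I:** $|C_k|\le1$, that is, at most two items require it.
- **Type II:** $|C_k|\ge2$ and $C_k=C_l$ for some $l\ne k$, that is, its column of $Q^*$ is repeated.

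**Theorem 2.** *(Critical Rank of the DINA HMM) Let $T\ge2$. If $Q$ is not complete, then $r_T(Q)=n$. If $Q$ is complete, then $r_T(Q)$ is the maximum over the attributes $k$ of the following values.*

| Attribute $k$ | $T\ge3$ | $T=2$ |
|---|---|---|
| Type I | $\lfloor 3n/4-m_k/2\rfloor$ | $n-m_k$ |
| Type II | $\lfloor 5n/8\rfloor$ | $n-m_k$ |
| Not weak | $0$ | $0$ |

*Moreover, for all admissible $s,g$ and every integer $1\le r\le r_T(Q)$, there is a non-identifiable parameter with $\operatorname{rank}(\omega)=r$. It and its competitor can be taken to have the same $Q$ and stationary chains with positive transition matrices.*

Appendices B and C prove the upper bounds, and Appendix D constructs the examples.

*Remark 2.* Time points after the third never lower the critical rank. For a complete $Q$ and $T\ge3$, the critical rank is either $0$ or lies between $n/2$ and $3n/4$.

*Remark 3.* The upper bounds need only a positive initial distribution. They therefore cover non-decreasing learning trajectories, which have no positive stationary distribution unless nobody learns. In that case $\omega$ is triangular, and its rank is at least the number of profiles with $\omega(a,a)>0$.

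**Theorem 3.** *(Necessary and Sufficient Conditions) For the DINA HMM with matrix $Q$ and $T\ge2$, the following are equivalent.*

*(i) Every parameter with nonsingular $\omega$ is identifiable.*

*(ii) The model is generically identifiable.*

*(iii) $Q$ is complete and, if $T=2$, every attribute is required by at least two items.*

Appendix E contains the proof.

*Remark 4.* The shortest test satisfying (iii) has $K$ items for $T\ge3$ and $K+1$ items for $T=2$. In the second case, one item requiring all attributes replaces the whole second identity submatrix of Liu et al. (2023).

## 3. Examples

### 3.1. Two Indistinguishable Learning Processes

Let $Q=I_2$, and order the profiles as $00,01,10,11$. Fix $s_1=0.2$ and any parameters for item 2. Consider

$$g_1=0.4,\qquad \pi=\tfrac14(1,1,1,1),\qquad \omega=\frac1{10}\begin{pmatrix}3&2&3&2\\3&3&1&3\\3&2&3&2\\1&3&3&3\end{pmatrix}$$

and

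$$\bar g_1=0.2,\qquad \bar\pi=\tfrac16(1,1,2,2),\qquad \bar\omega=\frac1{30}\begin{pmatrix}6&4&12&8\\6&6&6&12\\6&4&12&8\\3&6&9&12\end{pmatrix}.$$

Both chains are stationary, and $\operatorname{rank}(\omega)=3=3n/4$. The mastery rate of attribute 1 is $1/2$ in one model and $2/3$ in the other, yet their responses have the same distribution for every $T$.

To see this, run the first chain and, independently at each time, relabel a non-master of attribute 1 as a master with probability $1/3$. Since $0.4=\frac23(0.2)+\frac13(0.8)$, the responses can be generated from the relabeled profiles with $\bar g_1=0.2$. When attribute 2 is absent, the true value of attribute 1 does not affect the future, because rows $00$ and $10$ of $\omega$ agree. When attribute 2 is present, that value is independent of the past, because columns $01$ and $11$ agree. The relabeled process is therefore again Markov, and its transition matrix is $\bar\omega$.

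This also explains the constant $3/4$. Each of the $n/2$ pairs needs a dependence between two rows or between two columns. Dividing the pairs equally between the two kinds costs only $n/4$ in rank.

### 3.2. Test Designs

Table 1 evaluates Theorem 2 for several designs.

**Table 1.** Critical ranks for $K=4$, where full rank is 16.

| Rows added to $I_4$ | $J$ | $T\ge3$ | $T=2$ |
|---|---|---|---|
| none | 4 | 12 | 16 |
| 1111 | 5 | 11 | 15 |
| 1111, 1111 | 6 | 10 | 15 |
| 1100, 0011 | 6 | 10 | 12 |
| $I_4$ | 8 | 8 | 8 |
| $I_4$, 1111 | 9 | 0 | 0 |

The matrix that Liu et al. (2023, Table 3) estimated from data on elementary probability has $K=3$. Its only weak attribute is the third, which is measured by two single-attribute items. This design is not strictly identifiable from one time point. From two time points, any transition matrix of rank at least 5 out of 8 identifies it, and rank 4 need not.

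## 4. Discussion

For the DINA HMM, the full-rank assumption can be replaced by an explicit threshold that depends only on the weak attributes of $Q$. The threshold cannot be improved by assuming stationarity, positive transitions, or knowledge of $Q$.

The critical rank is a worst-case quantity, and particular parameters of lower rank may still be identifiable. Our examples allow attributes to be lost, so we do not claim that the thresholds, or the necessity in Theorem 3, carry over to the submodel of non-decreasing trajectories. For general emissions we have found the best constant for $T\ge3$, but not the threshold for each sparsity pattern. It would also be useful to know how the required sample size depends on the singular value of $\omega$ with index $r_T(Q)+1$.

## Appendix A: Proof of Theorem 1

In Appendices A–C, an unbarred and a barred parameter give the same distribution over $T\ge2$ time points. The unbarred model is anchored at items $1,\dots,K$, and $r=\operatorname{rank}(\omega)$. The emission matrix $B_0$ of the anchors is a Kronecker product of invertible $2\times2$ matrices. Hence $B_0$ is invertible and $B$ has full column rank.

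For a multilinear polynomial $f(y_1,\dots,y_J)$, write

$$f(a)=f(\theta_{1,a},\dots,\theta_{J,a})=E[f(Y_t)\mid\boldsymbol\alpha_t=a],$$

and define $\bar f(a)$ in the same way from the barred model. Then

$$Ef:=E f(Y_1)=\sum_a\pi_af(a)=\sum_a\bar\pi_a\bar f(a).$$

Let $D_f$ be the diagonal matrix with entries $f(a)$, and let $D_\pi=\operatorname{diag}(\pi)$.

**Lemma 1.** *Let $k\le K$ and $c\notin\{g_k,h_k\}$. If $\bar\theta_{k,a}=c$ for at least $n/2$ profiles, then $r\le n-m_k$.*

*Proof.* Let $B_{-k}$ be the emission matrix of the items other than $k$. The other $K-1$ anchors have an invertible emission matrix on the set of $k$-pairs, so columns of $B_{-k}$ from different pairs span independent subspaces. The two columns of a pair are independent if the pair is split, and equal otherwise. Thus $\operatorname{rank}(B_{-k})=n/2+m_k$.

With $f=y_k-c$, the matrix with entries $E[f(Y_1)\,\mathcal I(Y_{-k,1}=y,\ Y_2=y')]$ equals

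$$B_{-k}D_fD_\pi\,\omega B^\top=\bar B_{-k}D_{\bar f}D_{\bar\pi}\,\bar\omega\bar B^\top .$$

The right side has rank at most $n/2$. Since $D_fD_\pi$ is invertible, Sylvester's inequality shows that the left side has rank at least $(n/2+m_k)+r-n$. □

**Lemma 2.** *If $T\ge3$, then $\operatorname{rank}(\omega D_f\omega)\le|\operatorname{supp}\bar f|$. If also $f(a)\ne0$ for all $a$, then $2r-n\le|\operatorname{supp}\bar f|$.*

*Proof.* The matrix with entries $E[f(Y_2)\,\mathcal I(Y_1=y,\ Y_3=y')]$ equals

$$BD_\pi\,\omega D_f\,\omega B^\top=\bar BD_{\bar\pi}\,\bar\omega D_{\bar f}\,\bar\omega\bar B^\top .$$

The left side has the rank of $\omega D_f\omega$, and the right side has rank at most that of $D_{\bar f}$. The second claim follows from Sylvester's inequality. □

**Lemma 3.** *If $\bar\theta_{k,a}=\theta_{k,a}$ for all $k\le K$ and all $a$, then the two parameters are equal.*

*Proof.* The joint table of the anchors at times 1 and 2 is $B_0D_\pi\omega B_0^\top$. It determines $D_\pi\omega$, and hence $\pi$ and $\omega$. For $j>K$, the probabilities of the anchor patterns together with $Y_{j1}=1$ form the vector $B_0(\pi_a\theta_{j,a})_a$, which determines every $\theta_{j,a}$. In the DINA model these values determine $g_j$, $h_j$ and $q_j$. □

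To prove Theorem 1, suppose that $\{\bar g_k,\bar h_k\}\ne\{g_k,h_k\}$ for some $k\le K$. Choose $c$ in the first set and outside the second. Lemma 1 gives $r\le n-m_k$. If $T\ge3$, Lemma 2 with $f=y_k-c$ gives $r\le3n/4$. Under either hypothesis the two sets therefore agree for all $k$. After exchanging the two levels of some barred attributes, Lemma 3 applies. □

## Appendix B: Proof of the Upper Bound in Theorem 2 ($T=2$ case)

Both parameters now lie in $\Omega$, and $Q$ is complete. Since $EY_{j1}$ lies strictly between $g_j$ and $h_j$, and strictly between $\bar g_j$ and $\bar h_j$,

$$\bar g_j<h_j\quad\text{and}\quad g_j<\bar h_j\qquad\text{for all }j.\tag{1}$$

So if $\bar g_k\ne g_k$, the polynomial $y_k-\bar g_k$ vanishes at no profile of the unbarred model. The same holds for $y_k-\bar h_k$ if $\bar h_k\ne h_k$. Since $\bar q_k\neq\emptyset$, Lemma 1 gives, for $k\le K$,

$$\bar g_k\ne g_k\ \Longrightarrow\ r\le n-m_k.\tag{2}$$

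**Lemma 4.** *(a) If $r>n/2$, then $\bar q_1,\dots,\bar q_K$ are distinct and together contain every attribute. (b) If $r>3n/4$, they are distinct singletons.*

*Proof.* The joint table of items $1,\dots,K$ at times 1 and 2 has rank $r$. Hence the barred emission matrix of these items has at least $r$ distinct columns. If two of the sets are equal, or some attribute is in none of them, it has at most $n/2$ distinct columns. This proves (a).

If some attribute lies in two of the sets, the profiles lacking it give at most $n/4$ distinct columns, and the remaining profiles give at most $n/2$. Under (b), the $K$ nonempty sets are therefore disjoint. □

**Lemma 5.** *Let $S\subset\{1,\dots,K\}$ satisfy $\bar g_l=g_l$ for all $l\in S$. If $k\le K$, $k\notin S$ and $C_k\ne\emptyset$, then $\bar q_k\not\subseteq\bigcup_{l\in S}\bar q_l$.*

*Proof.* Otherwise $f=(\bar h_k-y_k)\prod_{l\in S}(y_l-g_l)$ has $\bar f\equiv0$. Take $j\in C_k$. In the unbarred model, $y_j-g_j$ vanishes unless $a_k=1$. So the expectation of $(y_j-g_j)f$ is a positive multiple of $\bar h_k-h_k$, which forces $\bar h_k=h_k$. Then $f(a)\ge0$ for all $a$ and $f(\mathbf 1-e_k)>0$, contradicting $Ef=0$. □

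**Proposition 2.** *Suppose that every $C_k$ is nonempty, that $r>n/2$, and that $\bar g_k=g_k$ for every weak attribute $k$. Then the two parameters agree up to a permutation of the attributes.*

*Proof.* Put $F=\prod_{k\le K}(y_k-\bar g_k)$. By Lemma 4(a), $\bar F(a)\ne0$ exactly when $a=\mathbf 1$.

*Step 1: $\bar h_j=h_j$ for $j>K$.* Let

$$f=F\,(h_j-y_j)\prod_{i>K,\ i\ne j}(y_i-g_i).$$

Each attribute $k$ is either required by an item in the last product, or is of type I, in which case $\bar g_k=g_k$. Either way $f(a)=0$ when $a_k=0$. Also $f(\mathbf 1)=0$, so $Ef=0$. In the barred model, (1) shows that $Ef$ is a nonzero multiple of $h_j-\bar h_j$.

*Step 2: $\bar g_k=g_k$ for $k\le K$.* If not, choose $k$ with $\bar g_k\ne g_k$ and $|C_k|$ as small as possible. This attribute is not weak. Take $j\in C_k$ and let

$$f=F\,(h_j-y_j)\prod_{i>K,\ i\notin C_k}(y_i-g_i).$$

By Step 1, $\bar f\equiv0$. Consider an attribute $l\ne k$. If $C_l\not\subseteq C_k$, the last product vanishes when $a_l=0$. If $C_l\subseteq C_k$, the inclusion is strict because $k$ is not weak. Then $\bar g_l=g_l$ by minimality, and $F$ vanishes when $a_l=0$.

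Since also $f(\mathbf 1)=0$, only the profile $\mathbf 1-e_k$ contributes to $Ef$. There every factor is nonzero, by (1) and $\bar g_k\ne g_k$. This contradicts $Ef=0$.

*Step 3: $\bar Q=Q$ after relabeling.* By Lemma 5, each of $\bar q_1,\dots,\bar q_K$ contains an attribute that lies in none of the others. There are only $K$ attributes, so these sets are distinct singletons. Relabel so that $\bar q_k=\{k\}$. For $j>K$, the expectation of

$$(h_j-y_j)\prod_{l\le K,\ l\ne k}(y_l-g_l)$$

is positive if item $j$ requires attribute $k$, and zero otherwise. By Steps 1 and 2 this holds in both models, so $\bar q_j=q_j$.

*Step 4: $\bar g_j=g_j$ for $j>K$.* If $q_j=\{k\}$, use item $j$ as the anchor of attribute $k$. Item $k$ then splits all $n/2$ pairs, so (2) and $r>n/2$ give the claim.

Otherwise take distinct $k,l\in q_j$, and put $w_{kl}=(h_k-y_k)(\bar h_l-y_l)$. If $\bar h_l\ge h_l$, then $Ew_{kl}>0$, as computed in the unbarred model. If $\bar h_l<h_l$, then $Ew_{lk}>0$, as computed in the barred model. Exchanging $k$ and $l$ if necessary, assume $Ew_{kl}>0$. The polynomial $(y_j-g_j)w_{kl}$ vanishes at every unbarred profile. Its barred expectation is $(\bar g_j-g_j)Ew_{kl}$, so $\bar g_j=g_j$.

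*Step 5: $\bar h_k=h_k$ for $k\le K$.* For $j\in C_k$, the polynomial $(\bar h_k-y_k)(y_j-g_j)$ vanishes at every barred profile. Its unbarred expectation is a positive multiple of $\bar h_k-h_k$.

Lemma 3 now completes the proof. □

Suppose first that $Q$ has no weak attribute. Theorem 1 of Gu and Xu (2021) states that, with positive class probabilities and $g_j<1-s_j$, one time point determines $(Q,s,g,\pi)$ up to a permutation of the attributes, provided that $Q$ is complete, the columns of $Q^*$ are distinct, and every column of $Q$ has at least three ones. These conditions hold here. By Lemma 3, $r_T(Q)=0$ for all $T\ge2$.

Now suppose that weak attributes exist and that $r>n-m_k$ for each of them. An attribute with $C_k=\emptyset$ would be weak with $m_k=0$, which is impossible because $r\le n$. Also $r>n/2$, and (2) gives $\bar g_k=g_k$ for every weak $k$. Proposition 2 yields identifiability. □

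## Appendix C: Proof of the Upper Bound in Theorem 2 ($T\ge3$ case)

Suppose that $Q$ is complete and has a weak attribute, and that $r$ exceeds the stated maximum.

*Step 1: ranks above $3n/4$.* If $r>3n/4$, Lemma 4(b) lets us relabel so that $\bar q_k=\{k\}$ for $k\le K$. Theorem 1(a), together with $g_k<h_k$ and $\bar g_k<\bar h_k$, then gives identifiability. This settles every $Q$ in which some $C_k$ is empty.

Assume from now on that every $C_k$ is nonempty. If all weak attributes are of type I with $m_k=n/2$, the two columns of the table agree, and Appendix B applies. Otherwise some weak attribute is of type II, or of type I with $m_k\le n/4$. Then $r>5n/8$, and Lemma 2 gives

$$f(a)\ne0\text{ for all }a\ \Longrightarrow\ |\operatorname{supp}\bar f|>n/4.\tag{3}$$

By Proposition 2, it remains to derive a contradiction from $\bar g_k\ne g_k$ for some $k\le K$.

*Step 2: the other anchors are unchanged.* Applying (3) to $y_k-\bar g_k$ shows that $\bar q_k$ is a singleton. For another anchor $l$, Lemma 4(a) gives $|\bar q_k\cup\bar q_l|\ge2$. Applying (3) to $(y_k-\bar g_k)(y_l-\bar g_l)$ then shows that $\bar g_l=g_l$.

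By Lemma 5, the attribute in $\bar q_k$ lies in none of the $K-1$ sets $\bar q_l$ with $l\le K$, $l\ne k$. By the same lemma, each of these sets contains an attribute that lies in none of the other $K-2$. They are therefore distinct singletons, and we relabel so that $\bar q_l=\{l\}$ for all $l\le K$. Applying (3) to $(y_k-\bar g_k)(y_l-\bar h_l)$ gives $\bar h_l=h_l$ for $l\ne k$.

For $l\ne k$, the polynomial $(y_l-g_l)/(h_l-g_l)$ now takes the value $a_l$ in both models. So for each $k$-pair $p=\{a^0,a^1\}$ there is a multilinear polynomial $\chi_p$ in these $K-1$ variables that is the indicator of $p$ in both models. Put $f_p=(y_k-\bar g_k)\chi_p$. Then

$$\operatorname{supp}f_p=\{a^0,a^1\},\qquad \operatorname{supp}\bar f_p=\{a^1\}.$$

*Step 3: attribute $k$ is of type I.* Suppose that $i,j\in C_k$ are distinct, and let $p=\{\mathbf 1-e_k,\mathbf 1\}$. The polynomial $f=(\bar h_j-y_j)f_p$ has $\bar f\equiv0$. In the unbarred model, the expectation of $(y_i-g_i)f$ is a nonzero multiple of $\bar h_j-h_j$, so $\bar h_j=h_j$. Then $f$ is nonzero at $\mathbf 1-e_k$ and nowhere else, contradicting $Ef=0$. Hence $C_k=\{j\}$ for a single item $j$.

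*Step 4: counting dependences.* By Lemma 2, $\operatorname{rank}(\omega D_{f_p}\omega)\le1$ for every $k$-pair $p$. So the two columns of $\omega$ indexed by $p$ are dependent, or the two rows indexed by $p$ are dependent.

If $p$ is split, both statements hold. Indeed, $f=(y_j-\bar\theta_{j,a^1})f_p$ has $\bar f\equiv0$. The vector $x=(f(a))_a$ is supported on $p$, and it is nonzero because $\theta_{j,a^0}\ne\theta_{j,a^1}$. For all $y$, the barred model gives

$$E[\mathcal I(Y_1=y)f(Y_2)]=0,\qquad E[f(Y_1)\mathcal I(Y_2=y)]=0.$$

Since $B$ has full column rank, these identities say that $\omega x=0$ and $x^\top D_\pi\omega=0$.

Null vectors from different pairs have disjoint supports. Adding the dimensions of the left and right null spaces of $\omega$ gives

$$2(n-r)\ge n/2+m_k,\qquad\text{that is,}\qquad r\le 3n/4-m_k/2.$$

Since $k$ is of type I, this contradicts the assumption on $r$. □

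## Appendix D: Proof of Proposition 1 and the Lower Bounds in Theorem 2

The next lemma turns identities at one time point into equivalent HMMs. Functions on the profiles are regarded as vectors, and their products and quotients are entrywise.

**Lemma 6.** *Let $B,\bar B$ be emission matrices and $\pi,\bar\pi$ positive distributions. Let $\mathcal U,\mathcal V\subseteq\mathbb R^n$ be subspaces containing the constant function $1$. Let $u\mapsto\bar u$ and $v\mapsto\bar v$ be linear maps from them into $\mathbb R^n$ that fix $1$. Consider the identity*

$$\sum_a\pi_au(a)v(a)B_{ya}=\sum_a\bar\pi_a\bar u(a)\bar v(a)\bar B_{ya}\quad\text{for all }y.\tag{4}$$

*Suppose that (4) holds whenever $u=1$ or $v=1$, and let $1\le r\le\min(\dim\mathcal U,\dim\mathcal V)$. Then there are positive transition matrices $\omega,\bar\omega$, with stationary distributions $\pi,\bar\pi$ and $\operatorname{rank}(\omega)=r$, for which the two HMMs agree when $T=2$. If (4) holds for all $u\in\mathcal U$ and $v\in\mathcal V$, they agree for every $T$.*

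*Proof.* Choose linearly independent $u_0=1,u_1,\dots,u_{r-1}\in\mathcal U$, with $u_i$ of $\pi$-mean zero for $i\ge1$. Choose $v_0,\dots,v_{r-1}\in\mathcal V$ in the same way. Summing (4) over $y$ shows that $\bar u_i$ and $\bar v_i$ have $\bar\pi$-mean zero for $i\ge1$. Define

$$\omega(a,a')=\pi_{a'}\Big(1+\varepsilon\sum_{i=1}^{r-1}v_i(a)u_i(a')\Big),\tag{5}$$

and define $\bar\omega$ by the barred formula. For small $\varepsilon>0$ these are positive stochastic matrices with the required stationary distributions, and $\omega$ has rank $r$.

Let $A_y$ have $(i,i')$ entry $\sum_a\pi_au_i(a)v_{i'}(a)B_{ya}$, and let $G=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$. Substituting (5) into the likelihood shows that $P(y_1,\dots,y_T)$ is the $(0,0)$ entry of $A_{y_1}GA_{y_2}\cdots GA_{y_T}$, and likewise in the barred model. Identity (4) says that $A_y=\bar A_y$. When $T=2$, only row $0$ and column $0$ of these matrices are used. □

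*Proof of Proposition 1.* Let items $2,\dots,K$ be anchors. Give items $1$ and $K+1$ success probability $0.2$ when $a_1=0$ and $0.8$ when $a_1=1$. Fix one $1$-pair. On this pair, replace the two probabilities by $0.3$ and $0.7$, for item $K+1$ in the first model and for item $1$ in the second. Each model keeps an anchor for attribute 1. Item 1 takes the value $0.3$ only in the second model, so no permutation of the profiles relates them.

In both models, an equal mixture over the fixed pair gives these two items means $0.5$ and product moment $0.31$, and hence the same joint distribution. So (4) holds with $\pi=\bar\pi$ uniform, identity maps, and $\mathcal U=\mathcal V$ the functions that are constant on that pair. This space has dimension $n-1$, and Lemma 6 applies with $\bar\omega=\omega$. □

For the DINA examples, fix $Q$, $s$ and $g$. Item parameters not mentioned below are the same in both models. For $\lambda\ne1$ close to $1$, define $L_k(\lambda)$ on each $k$-pair by

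$$(L_kw)(a^0)=\lambda w(a^0),\qquad (L_kw)(a^1)=w(a^1)+(1-\lambda)w(a^0).\tag{6}$$

When $Q$ is complete, define $\bar g_k\ne g_k$ by

$$g_k=\lambda\bar g_k+(1-\lambda)h_k.\tag{7}$$

With $b(\theta)=(1-\theta,\theta)^\top$, this means $b(g_k)=\lambda b(\bar g_k)+(1-\lambda)b(h_k)$. Since $g_k$ is the smallest success probability of item $k$, no relabeling undoes this change.

Below, $L$ is one map of the form (6) or a product of two. It preserves the sum of the entries and is close to the identity. We take $\pi$ uniform, $\bar\pi=L\pi$, $\bar u=Lu/L1$ and $\bar v=Lv/L1$. Then (4) follows from

$$B(uv)=\bar BL(uv)\qquad\text{and}\qquad L(uv)\cdot L1=Lu\cdot Lv.\tag{8}$$

The second identity is automatic if $u=1$ or $v=1$. So for $T=2$ we may take $\mathcal U=\mathcal V=\mathcal W$, where $\mathcal W$ is any subspace containing $1$ on which $B=\bar BL$. All barred parameters are admissible when $\lambda$ is close enough to $1$.

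*Type I.* Let $L=L_k(\lambda)$. If $C_k=\{j\}$, also put

$$\bar h_j=\frac{h_j+(1-\lambda)g_j}{2-\lambda}.$$

On an unsplit pair neither profile masters item $j$, and (7) gives $Bw=\bar BLw$ for every $w$ supported on the pair. On a split pair only items $k$ and $j$ vary, and

$$b(g_k)\otimes b(g_j)+b(h_k)\otimes b(h_j)=\lambda\,b(\bar g_k)\otimes b(g_j)+(2-\lambda)\,b(h_k)\otimes b(\bar h_j).$$

Thus $B=\bar BL$ on the space $\mathcal W$ of functions that are constant on each split pair. Its dimension is $n-m_k$, which gives the bound for $T=2$.

For general $T$, divide the $n/2-m_k$ unsplit pairs into two groups as evenly as possible. Let $\mathcal U$ consist of the members of $\mathcal W$ that are constant on each pair of the first group. Define $\mathcal V$ in the same way from the second group. Then $uv\in\mathcal W$, and on each pair at least one of $u$ and $v$ is constant. Hence (8) holds. The smaller of the two dimensions is

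$$n/2+\lfloor(n/2-m_k)/2\rfloor=\lfloor3n/4-m_k/2\rfloor.$$

*Type II.* Let $C_k=C_l$. Choose $\mu$ with $(2-\lambda)(2-\mu)=1$, define $\bar g_l$ from $\mu$ as in (7), and put $L=L_k(\lambda)L_l(\mu)$. Divide the profiles into $n/4$ blocks by fixing the other attributes, and index each block by $(a_k,a_l)$. On a block,

$$(Lw)_{11}=w_{11}+\ell(w),\qquad \ell(w)=(1-\lambda)w_{01}+(1-\mu)w_{10}+(1-\lambda)(1-\mu)w_{00}.$$

The choice of $\mu$ gives $\ell(1)=0$.

Every item other than $k$ and $l$ requires both attributes or neither. These items therefore have one joint distribution $R_0$ at $00$, $01$ and $10$, and a joint distribution $R_1$ at $11$. For $w$ supported on the block, (7) gives

$$Bw-\bar BLw=\ell(w)\;b(h_k)\otimes b(h_l)\otimes(R_0-R_1).$$

Exactly $m_k$ blocks have $R_0\ne R_1$. Requiring $\ell(w)=0$ on those blocks gives a space $\mathcal W$ of dimension $n-m_k$, which proves the bound for $T=2$.

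For general $T$, let $\delta$ be the indicator of $11$ in a block. Put $\mathcal E_2=\operatorname{span}\{1,\delta\}$ and $\mathcal E_3=\ker\ell$, which have dimensions 2 and 3. We have $L\delta=\delta$. For $v\in\mathcal E_3$, it follows that $\delta v\in\mathcal E_3$ and

$$L(\delta v)\cdot L1=v_{11}\delta=L\delta\cdot Lv.$$

So (8) holds on the block whenever one of $u,v$ lies in $\mathcal E_2$ and the other in $\mathcal E_3$. Form $\mathcal U$ and $\mathcal V$ as direct sums over the blocks, using $(\mathcal E_3,\mathcal E_2)$ on $\lfloor n/8\rfloor$ blocks and $(\mathcal E_2,\mathcal E_3)$ on the rest. The smaller dimension is $n/2+\lfloor n/8\rfloor=\lfloor5n/8\rfloor$.

*Incomplete $Q$.* This case uses the familiar similarity transformation for states with equal emissions (see Weiss & Nadler, 2015). Some $e_k$ is not a row of $Q$, so $\mathbf 0$ and $e_k$ have the same column in $B$. Let $L$ act by (6) on this pair only, and as the identity elsewhere. It commutes with each diagonal matrix $\Delta_y=\operatorname{diag}(B_{ya})_a$.

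For any positive $\pi$ and $\omega$, keep $B$ and put $\bar\pi=L\pi$ and $\bar\omega^\top=L\omega^\top L^{-1}$. These are positive and stochastic for $\lambda$ near $1$, and stationarity is preserved. The likelihood is the sum of the entries of $\Delta_{y_T}\omega^\top\cdots\omega^\top\Delta_{y_1}\pi$, so it is unchanged. However, $\bar\pi_{\mathbf 0}=\lambda\pi_{\mathbf 0}\ne\pi_{\mathbf 0}$. Thus every parameter with positive $\omega$ is non-identifiable. Formula (5) supplies stationary positive chains of every rank from $1$ to $n$. This completes the proof of Theorem 2. □

## Appendix E: Proof of Theorem 3

Under (iii), Theorem 2 gives $r_T(Q)<n$, which is (i). The determinant is a nonzero polynomial on the stochastic matrices, so its zero set has measure zero. Hence (i) implies (ii).

Suppose that (iii) fails. We show that every parameter with positive $\omega$ is non-identifiable, which contradicts (ii). For incomplete $Q$ this was shown in Appendix D. Otherwise $T=2$ and $C_k=\emptyset$ for some $k$. Take $L=L_k(\lambda)$ with $\lambda$ slightly below $1$, and define $\bar g_k$ by (7). No $k$-pair is split, so $B=\bar BL$. The joint table of the responses is then

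$$BD_\pi\omega B^\top=\bar B\,(LD_\pi\omega L^\top)\,\bar B^\top .$$

The matrix in parentheses has positive entries that sum to one, so it equals $D_{\bar\pi}\bar\omega$ for an admissible $\bar\pi$ and $\bar\omega$. Since $\bar g_k\ne g_k$, the parameter is not identifiable. □

## References

Alexandrovich, G., Holzmann, H., & Leister, A. (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika, 103*, 423–434.

Allman, E. S., Matias, C., & Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *The Annals of Statistics, 37*, 3099–3132.

Bonhomme, S., Jochmans, K., & Robin, J. M. (2016). Estimating multivariate latent-structure models. *The Annals of Statistics, 44*, 540–563.

Chen, Y., Culpepper, S. A., Wang, S., & Douglas, J. (2018). A hidden Markov model for learning trajectories in cognitive diagnosis with application to spatial rotation skills. *Applied Psychological Measurement, 42*, 5–23.

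Gu, Y. (2023). Generic identifiability of the DINA model and blessing of latent dependence. *Psychometrika, 88*, 117–131.

Gu, Y. (2025). Unfolding tensors to identify the graph in discrete latent bipartite graphical models. arXiv:2501.10897.

Gu, Y., & Xu, G. (2019). The sufficient and necessary condition for the identifiability and estimability of the DINA model. *Psychometrika, 84*, 468–483.

Gu, Y., & Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the Q-matrix. *Statistica Sinica, 31*, 449–472.

Junker, B. W., & Sijtsma, K. (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. *Applied Psychological Measurement, 25*, 258–272.

Lin, M., & Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

Liu, Y., & Culpepper, S. A. (2025). Designing learning intervention studies: Identifiability of heterogeneous hidden Markov models. *Psychometrika*.

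Liu, Y., Culpepper, S. A., & Chen, Y. (2023). Identifiability of hidden Markov models for learning trajectories in cognitive diagnosis. *Psychometrika, 88*, 361–386.

Ma, Y., Ishida, S., Cain, K., & Wallin, G. (2026). NLP-informed dynamic cognitive diagnosis modelling. arXiv:2604.07179.

Wayman, E. A., Culpepper, S. A., Douglas, J., & Bowers, J. (2025). A restricted latent class hidden Markov model for polytomous responses, polytomous attributes, and covariates: Identifiability and application. arXiv:2503.20940.

Weiss, R., & Nadler, B. (2015). Learning parametric-output HMMs with two aliased states. arXiv:1502.02158.

Xu, G., & Zhang, S. (2016). Identifiability of diagnostic classification models. *Psychometrika, 81*, 625–649.
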